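\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\dz}[1]{\lVert #1\rVert_{\Z}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Split Rank Bound Nearly Linear in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We prove that a pure-integer polyhedron with $n$ variables, arbitrary variable bounds, and $m$ further inequalities with integer coefficients of absolute value at most $U$ has split rank $n\cdot\operatorname{poly}(m,\log(nU))$. A single valid inequality needs only $\operatorname{poly}(m,\log(nU))$ rounds per bit of its largest coefficient. This strengthens the polynomial bound of Bhardwaj and Narayanan. For fixed $m\ge3$ and polynomially bounded $U$, the rank bound is optimal up to a polylogarithmic factor.
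\end{abstract}
\maketitle

\section{Introduction}
Let
\begin{equation}\label{eq:P}
P=\{y\in\R^n:My\le b,\ l\le y\le u\},
\end{equation}
where $n\ge1$, $M\in\Z^{m\times n}$, $b\in\Z^m$, and each bound $l_i,u_i$ is an integer or infinite. Every rational polyhedron has this form. Its integer hull is $P_I=\conv(P\cap\Z^n)$. For a nonzero integer vector $\pi$ and an integer $k$, the halfspaces $\pi^\top y\le k$ and $\pi^\top y\ge k+1$ are the \emph{branches} of the \emph{split} $(\pi,k)$. The points of a rational polyhedron $Q$ that lie on the two branches have a closed convex hull. Intersecting these hulls over all splits gives a rational polyhedron $\SC(Q)$; see~\cite{CKS} and~\cite[Section~5.1]{CCZ}. One application of $\SC$ is a \emph{round}, and the \emph{split rank} of $P$ is the number of rounds needed to reach $P_I$.

Cook, Gerards, Schrijver, and Tardos~\cite{CGST} bounded the Chv\'atal rank, and hence the split rank, in terms of the constraint matrix alone. For polytopes in $[0,1]^n$, Balas~\cite{Balas} showed that $n$ split rounds suffice. For general integer variables the size of the coefficients must enter: Conforti et al.~\cite[Lemma~19]{CDDFG} gave tetrahedra whose split rank grows linearly with their encoding length. Basu, Conforti, Di Summa, and Jiang~\cite[Section~4]{BCDJ} conjectured a polynomial upper bound. Bhardwaj and Narayanan proved this, first in fixed dimension~\cite{BNfixed} and then in general~\cite{BN}, with the bound $O((L+1)^9)$ for a system of dense encoding length $L$.

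The proof in~\cite{BN} repeatedly halves the violation of a valid inequality. Each halving applies a transference theorem in dimension $n$ and is allotted more than $n^2$ rounds, even when $P$ is a knapsack polytope with small weights. For algorithms, it is well known that the rows of $M$ matter much more than the number of variables~\cite{Pap,EW}. We show that the same is true of split rounds. Let $M_k$ be row $k$ of $M$, let $\log$ denote the logarithm to base two, and put
\[
N=n+m+1,\qquad \Lambda=\Bigl\lceil\log N+\sum_{k=1}^m\log\bigl(2+\|M_k\|_1\bigr)\Bigr\rceil .
\]
If $m\ge1$ and the entries of $M$ have absolute value at most $U\ge1$, then $\Lambda=O(m\log(2nU))$. Up to a factor $\log n$, this is the space needed for one column with such entries.

\begin{theorem}\label{thm:main}
The polyhedron~\eqref{eq:P} has split rank $O(n\Lambda^7\log^8N)$. More precisely, there is a number $R=O(\Lambda^6\log^8N)$ with the following properties.
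\begin{enumerate}
\item[(i)] If $P_I=\varnothing$, then $\SC^R(P)=\varnothing$.
\item[(ii)] For $0<\varepsilon\le1$, every point that remains after $O\bigl(R(\Lambda+\log(1/\varepsilon))\bigr)$ rounds is within $\ell_\infty$-distance $\varepsilon$ of $P_I$.
\item[(iii)] Every inequality valid for $P_I$ with normal $c\in\Z^n\setminus\{0\}$ holds after $O\bigl(R(\Lambda+\log\|c\|_1)\bigr)$ rounds.
\end{enumerate}
All implied constants are absolute.
\end{theorem}

Clearing denominators row by row in a system of length $L$ gives $N,\Lambda=O(L+1)$. Theorem~\ref{thm:main} therefore contains the main theorem of~\cite{BN}, with exponent $8+o(1)$. The main gain, however, is in the dependence on $n$, and we have not optimized the power of $\Lambda$. Suppose that $m$ is fixed and the entries of $M$ are polynomial in $n$. Then the split rank is $O(n\log^{15}n)$ for all $b,l,u$, whereas the bound $(L+1)^9$ exceeds $n^9$. Section~\ref{sec:lower} shows that such systems can have rank $\Omega(n/\log n)$. For the same systems, infeasibility and every valid inequality with polynomially bounded coefficients are derived in polylogarithmically many rounds. For these two tasks the bound is exponentially smaller than that of~\cite{BN}, and also than Balas's bound when the variables are binary.

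\subsection*{Idea of the proof}
The outer scheme is that of~\cite{BN}. Given a valid inequality $g\le0$, one finds at each point $x$ with large $g(x)$ a split whose branches are far from $x$ in a local distance. A bounded convex function that grows away from its tangent in this distance then limits the number of rounds that $x$ can survive. We need a distance and a function that lose only powers of $\Lambda$. Both come from the fact that the columns of the system have at most $2^\Lambda$ subset sums, a count that Eisenbrand and Shmonin~\cite{ES} used to find sparse integer solutions.

Round $x$ at random to an integer point $Z$ within the variable bounds. Since there are few subset sums, most columns can be produced in many disjoint ways by unit changes to $Z$. A small error in the constraints can therefore be repaired. If no integer solution exists, the error must be large, and Fourier analysis detects this with a split. Section~\ref{sec:split} carries this out. The resulting distance gives little weight to columns that are easy to produce. In Section~\ref{sec:halving}, we build the matching convex function from the logarithm of the number of subset sums.

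The function $g$ has to be treated as one more row, and its coefficients may have far more than $\Lambda$ bits. Suppose that $g$ changes little along every short integer relation among the columns. Then it can be rounded to a row that creates few new subset sums. If some relation changes $g$ by a large amount and can be applied near $x$, we gain room for a coarser rounding. If no such relation can be applied, one split sends $x$ toward a face on which all relations change $g$ by less. Section~\ref{sec:rounds} combines these cases in one induction.

\section{Finding a split}\label{sec:split}

In this section, $C=\{y:l\le y\le u\}$ is a box with integer or infinite bounds, $A$ is a matrix with at most $N$ columns $a_i\in\Z^{m'}$, and $b\in\Z^{m'}$. A coordinate is \emph{free} if both its bounds are infinite. Let $J$ be the set of the other coordinates. For $x\in C$ and $i\in J$, put $\sigma_i(x)=\min\{x_i-l_i,u_i-x_i\}$. For $X\subseteq J$, let $\Sigma(X)$ be the set of subset sums of $(a_i)_{i\in X}$. Fix an integer $d$ such that
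\begin{equation}\label{eq:d}
1\le d\le N,\qquad |\Sigma(J)|\le2^d,
\end{equation}
and define
\begin{equation}\label{eq:constants}
k_0=\lceil\log(10N)\rceil,\qquad K=129dk_0,\qquad \kappa=(300dK)^2,\qquad \gamma=\frac1{10100\,\kappa}.
\end{equation}
Thus $1/\gamma=O(d^4\log^2N)$. We write $\dz{\alpha}$ for the distance from a real number $\alpha$ to $\Z$.

\subsection{Repairing a rounded point}
Let $G$ be the quotient of $\Z^{m'}$ by the subgroup generated by the free columns. By \emph{weights} we mean numbers $\omega_i\in[0,1]$, $i\in J$, such that $\omega_i>0$ whenever $a_i\ne0$ in $G$. They define a length
\[
|t|_\omega=\min\Bigl\{\sum_{i\in J}\omega_i|z_i|:z\text{ integral},\ Az=t\Bigr\},
\]
with $\min\varnothing=\infty$. This length is symmetric and subadditive, and it depends only on the class of $t$ in $G$. Its balls in $G$ are finite.

\begin{lemma}\label{lem:repair}
Let $x\in C$. Choose $Z_i\in\{\lfloor x_i\rfloor,\lceil x_i\rceil\}$ independently, with $\E Z_i=x_i$. There are deterministic weights with $\sum_{i\in J}\sigma_i(x)\omega_i\le K-d$ for which the following event has probability at least $4/5$: for every $t$ with $|t|_\omega<1/2$, some integer point $z\in C$ satisfies $Az=AZ+t$.
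\end{lemma}
\begin{proof}
Write $\sigma_i=\sigma_i(x)$. We attach to $Z$ a collection of random \emph{moves}. If $\sigma_i\ge1$, take $\lfloor\sigma_i\rfloor$ independent moves, each uniform on $\{e_i,-e_i\}$. If $0<\sigma_i<1$, assume by symmetry that $x_i=l_i+\sigma_i$. Draw $U_i$ uniformly from $[0,1]$, and let $Z_i=l_i+1$ exactly when $U_i<\sigma_i$. Take one move, equal to $-e_i$ if $U_i<\sigma_i/2$, to $e_i$ if $U_i>1-\sigma_i/2$, and to zero otherwise. The move $e_i$ occurs together with $Z_i=l_i+1$ only if $\sigma_i>2/3$, and then $u_i\ge l_i+2$. Hence $Z$ stays in $C$ when any subset of the moves is added to it. The moves are mutually independent and symmetric, and the expected number of nonzero moves on coordinate $i$ is at least $\sigma_i/2$.

Give each move an independent uniform time in $[0,1)$. An interval \emph{supplies} $t$ if some of the moves with times in it have a sum $\xi$ with $A\xi=t$ in $G$. Let $p_i(s)$ be the probability that a given interval of length $s$ does not supply $a_i$. The probability for $-a_i$ is the same. Put $\tau_i=\int_0^1p_i(s)\,ds$. We first prove
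\begin{equation}\label{eq:tau}
\sum_{i\in J}\sigma_i\tau_i\le4d.
\end{equation}

Call a nonzero move $\xi$ at time $s$ \emph{new} if $[0,s)$ does not supply $-A\xi$. Deleting a move from the collection cannot help an interval supply anything. So, given its time $s$ and its value $\pm e_i$, a move is new with probability at least $p_i(s)$. The expected number of new moves is therefore at least $\frac12\sum_i\sigma_i\tau_i$.

For an upper bound, condition on the times and on which moves are nonzero. The signs remain independent and uniform. Take the earliest nonzero move on each coordinate that has one, and list these moves in order of time as $\xi_1,\ldots,\xi_k$. Write $\xi_j=(1-2\beta_j)e_{i_j}$ with $\beta_j\in\{0,1\}$, and let $Y_j=\sum_{h\le j}\beta_ha_{i_h}$. Flipping $\beta_h$ adds $A\xi_h$ to this sum. If another string of $j$ bits has the same sum and a different last bit, then the earlier flipped moves supply $-A\xi_j$. Thus, whenever $\xi_j$ is new, the value of $Y_j$ determines $\beta_j$. For Shannon entropy in bits, this gives
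\[
\Ent(Y_j)=\Ent(\beta_j,Y_{j-1})-\Ent(\beta_j\mid Y_j)\ge\Ent(Y_{j-1})+\Pr(\xi_j\text{ is new}).
\]
Since $Y_k\in\Sigma(J)$, these probabilities sum to at most $d$. The $h$th nonzero move on a coordinate is new only if the first is new and the first $h$ all have the same sign. Whether the first is new does not depend on later signs. The expected number of new moves is thus at most $d\sum_{h\ge1}2^{1-h}=2d$, which proves~\eqref{eq:tau}.

If $a_i=0$ in $G$, set $\omega_i=0$. Otherwise $\tau_i>0$, because an interval of length less than one is empty with positive probability. Let $h_i$ be the integer power of two in $[16\tau_i,32\tau_i)$. Set $\omega_i=h_i$ if $h_i\le1/k_0$, and $\omega_i=1$ otherwise. Then $\omega_i\le32k_0\tau_i$, so~\eqref{eq:tau} gives $\sum_i\sigma_i\omega_i\le128dk_0\le K-d$.

Suppose $0<\omega_i<1$, and divide $[0,1)$ into $k=1/\omega_i\ge k_0$ dyadic intervals. As $p_i$ is nonincreasing, each fails to supply $a_i$ with probability at most $\tau_i/\omega_i\le1/16$. We use a standard consequence of negative association~\cite{JP,DR}. If balls are placed in bins independently, with arbitrary distributions, then decreasing events determined by the contents of disjoint sets of bins have joint probability at most the product of their probabilities. Here the balls are the moves, with one bin for each interval and sign and one for the value zero. The probability that at least half of the intervals fail is therefore at most $2^k16^{-k/2}\le1/(10N)$. Take a union bound over $i$ and the two signs. With probability at least $4/5$, each $\pm a_i$ with $0<\omega_i<1$ is supplied by more than half of the dyadic intervals of length $\omega_i$.

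Assume this event, and let $|t|_\omega<1/2$. In $G$, write $t$ as a sum of signed columns with positive weights of total less than $1/2$. Going through the terms in order of nonincreasing weight, assign to each term $\pm a_i$ a dyadic interval of length $\omega_i$ that supplies it. The intervals already assigned form a union of fewer than half of the intervals of the current length, so the new one can be chosen disjoint from them. Adding the corresponding moves to $Z$ gives $z\in C$ with $Az=AZ+t$ in $G$. Adjusting the free coordinates gives equality in $\Z^{m'}$.
\end{proof}

\subsection{A random dual vector}
We detect elements of large length by drawing a dual vector from the Fourier transform of a bump function, as Banaszczyk~\cite{Ban} and Aharonov and Regev~\cite{AR} do for Euclidean lattices. Here $d$ takes the place of the dimension.

\begin{lemma}\label{lem:dual}
For any weights $\omega$, there is a random $\theta\in\R^{m'}$ such that $\theta^\top a_i\in\Z$ for every free $i$ and, for every $t\in\Z^{m'}$,
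\[
\E\dz{\theta^\top t}^2\le32d^2|t|_\omega^2,\qquad\text{and}\qquad \E\dz{\theta^\top t}^2\ge\tfrac1{20}\quad\text{if }|t|_\omega\ge\tfrac12 .
\]
\end{lemma}
\begin{proof}
Let $V(r)$ be the number of elements of $G$ of length at most $r$. Every integer vector can be written as $z=2z'+z^+-z^-$, where $z'$ is integral, $|z_i'|\le|z_i|/2$, and $z^\pm$ are $0$--$1$ vectors. By~\eqref{eq:d}, $V(1/4)\le4^dV(1/8)$. Put $h=1/(8d)$. One of the $d$ radii $r=1/8,1/8+h,\ldots,1/4-h$ then satisfies $V(r+h)\le4V(r)$. Define
\[
f(w)=\min\bigl\{1,\max\{0,(r+h-|w|_\omega)/h\}\bigr\}\qquad(w\in G).
\]
We have $\|f\|_2^2\ge V(r)$. Translation by $t$ changes at most $2V(r+h)$ values of $f$, each by at most $|t|_\omega/h$. Hence the ratio $\|f(\cdot+t)-f\|_2^2/\|f\|_2^2$ is at most $512d^2|t|_\omega^2$. If $|t|_\omega\ge1/2$, the two functions have disjoint supports and the ratio is $2$.

The characters of $G$ are the maps $t\mapsto e^{2\pi\mathrm i\theta^\top t}$ for which $\theta^\top a_i\in\Z$ for every free $i$. Choose one with density $|\widehat f|^2/\|f\|_2^2$ relative to the Haar probability measure. By Parseval's identity, the ratio above equals $\E|e^{2\pi\mathrm i\theta^\top t}-1|^2$. Both claims now follow from $16\dz{\alpha}^2\le|e^{2\pi\mathrm i\alpha}-1|^2\le40\dz{\alpha}^2$.
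\end{proof}

\subsection{The local distance}
A \emph{seminorm} will mean a symmetric subadditive function $\rho:\Z^{m'}\to[0,1]$ with $\rho(0)=0$. It is \emph{normalized at $x\in C$} if $\sum_{i\in J}\sigma_i(x)\rho(a_i)\le1$. For $i\in J$, let $\rho_i(x)$ be the supremum of $\rho(a_i)$ over these seminorms. This is an analogue of the sensitivities of Langberg and Schulman~\cite{LS}. Clearly $\rho_i(x)\le1$ and $\sigma_i(x)\rho_i(x)\le1$. With the convention $0/0=0$, define
\begin{equation}\label{eq:D}
D_x(y)=\sum_{i\in J}\rho_i(x)\frac{(y_i-x_i)^2}{\sigma_i(x)+|y_i-x_i|}.
\end{equation}
Call $E\subseteq J$ \emph{light at $x$} if $\sum_{i\in E}\sigma_i(x)\le1/2$. The hypothesis of the next lemma holds with $r=0$ when $Az=b$ has no integer solution in $C$. The general form is needed for inequalities with large coefficients.

\begin{lemma}\label{lem:split}
Let $x\in C$ satisfy $Ax=b$. Suppose that for every light set $E$ at $x$ there is a $\{0,\pm1\}$-vector $r$, zero on $E$ and with at most $d$ nonzero entries, such that $Az=b$ has no integer solution in $C\cap(C-r)$. Then there is a split such that $D_x(y)\ge\gamma$ for every $y$ on either branch with $Ay=b$.
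\end{lemma}
\begin{proof}
Write $\sigma_i=\sigma_i(x)$, $\rho_i=\rho_i(x)$, and $\delta_i=\dz{x_i}$. Then $\delta_i\le\sigma_i$, with equality if $\sigma_i\le1/2$. It suffices to find an integer vector $\pi=A^\top\theta+v$, with $v$ supported on $J$, such that
\begin{equation}\label{eq:goal}
\dz{\pi^\top x}\ge\frac1{100},\qquad |v_i|\le\kappa\rho_i\quad(i\in J),\qquad \sum_{i:v_i\ne0}\frac{\sigma_iv_i^2}{\rho_i}\le\kappa.
\end{equation}
Indeed, let $y$ lie on a branch of $(\pi,\lfloor\pi^\top x\rfloor)$ with $Ay=b$. Then $V=\sum_i|v_i||y_i-x_i|$ is at least $|\pi^\top(y-x)|\ge1/100$. By Cauchy--Schwarz,
\[
V^2\le D_x(y)\sum_{i:v_i\ne0}\frac{v_i^2(\sigma_i+|y_i-x_i|)}{\rho_i}\le D_x(y)\,\kappa(1+V),
\]
and so $D_x(y)\ge\gamma$.

Let $X=\{i\in J:\sigma_i\le\kappa\rho_i\delta_i\}$. Suppose first that $\sum_{i\in X}\delta_i\ge1/100$, and take a minimal subset $X'$ with this property. Its sum is at most $51/100$, and $\delta_i>0$ on $X'$. For $i\in X'$, choose $\pi_i=\pm1$ with $\pi_ix_i\equiv\delta_i\pmod1$. Set the other entries to zero, and take $\theta=0$, $v=\pi$. On $X'$ we have $\kappa\rho_i\ge\sigma_i/\delta_i\ge1$ and $\sigma_i/\rho_i\le\kappa\delta_i$. This proves~\eqref{eq:goal}.

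Now suppose $\sum_{i\in X}\delta_i<1/100$. The set $E=\{i\in X:\sigma_i\le1/2\}$ is light and contains every $i$ with $\sigma_i=0$. Take $r$ from the hypothesis. The box $C'=C\cap(C-r)$ is nonempty, since it arises by moving one bound inward by one on some coordinates with $l_i<u_i$. Let $x'$ be the coordinatewise nearest point of $C'$ to $x$, and let $W=\{i:x_i'\ne x_i\}$. Then $|W|\le d$. For $i\in W$, the number $x'_i$ is an integer, $0<\sigma_i<1$, and $|x_i'-x_i|\le1$. If also $\sigma_i>1/2$, then $|x_i'-x_i|=\delta_i$. It follows that
\begin{equation}\label{eq:shift}
|x'_i-x_i|=\delta_i\quad(i\in W\cap X),\qquad \rho_i|x'_i-x_i|\le1/\kappa\quad(i\in W\setminus X).
\end{equation}
The first statement uses $W\cap E=\varnothing$. For the second, use $\kappa\rho_i\delta_i<\sigma_i<1$ if $\sigma_i>1/2$, and $\kappa\rho_i\delta_i<\sigma_i=\delta_i$ otherwise.

Apply Lemma~\ref{lem:repair} to $x'$ in $C'$, obtaining $\omega$ and $Z$. Put $\nu_i=|a_i|_\omega\le\omega_i$. The distance from $x'_i$ to the bounds of $C'$ is at least $\sigma_i-|r_i|$, so $\sum_i\sigma_i\nu_i\le K$. Thus $\min\{1,|\cdot|_\omega\}/K$ is normalized at $x$, and $\nu_i\le K\rho_i$. Draw $\theta$ from Lemma~\ref{lem:dual}, independently of $Z$. Round each entry of $A^\top\theta$ to a nearest integer to obtain $\pi=A^\top\theta+v$. Then $v$ is supported on $J$, and
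\[
|v_i|=\dz{\theta^\top a_i}\le\tfrac12,\qquad \E v_i^2\le32d^2\nu_i^2.
\]
Since $C'$ contains no integer solution, $|b-AZ|_\omega\ge1/2$ with probability at least $4/5$. Hence
\begin{equation}\label{eq:far}
\E\dz{\theta^\top(b-AZ)}^2\ge\tfrac1{25}.
\end{equation}

As $\pi^\top Z$ is an integer, $\pi^\top x\equiv\theta^\top(b-AZ)+v^\top(x-Z)\pmod1$. We show that the last term is small. The variance of $Z_i$ is at most $\delta_i$, and $\nu_i\delta_i\le K\sigma_i/\kappa$ outside $X$. Therefore
\[
\E\bigl(v^\top(x'-Z)\bigr)^2\le\frac14\sum_{i\in X}\delta_i+32d^2\sum_{i\in J\setminus X}\nu_i^2\delta_i\le\frac1{400}+\frac{32d^2K^2}{\kappa}<\Bigl(\frac{6}{100}\Bigr)^2.
\]
By~\eqref{eq:shift} and the triangle inequality in $L^2$,
\[
\Bigl(\E\bigl(v^\top(x-x')\bigr)^2\Bigr)^{1/2}\le\frac12\sum_{i\in X}\delta_i+\frac{6d^2K}{\kappa}<\frac1{100}.
\]
Thus $v^\top(x-Z)$ has $L^2$-norm less than $1/10$, and~\eqref{eq:far} gives $\E\dz{\pi^\top x}^2\ge1/100$. Since $\dz{\pi^\top x}\le1/2$, we have $\dz{\pi^\top x}\ge1/20$ with probability at least $3/100$.

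Also $\E\sum_i\sigma_i|v_i|\le6dK$, so this sum exceeds $\sqrt\kappa=300dK$ with probability at most $1/50$. Fix $\theta$ with $\dz{\pi^\top x}\ge1/20$ and $\sum_i\sigma_i|v_i|\le\sqrt\kappa$. The seminorm $t\mapsto\dz{\theta^\top t}/\sqrt\kappa$ is normalized at $x$, so $|v_i|\le\sqrt\kappa\,\rho_i$. These three inequalities imply~\eqref{eq:goal}.
\end{proof}

\section{Halving a violation}\label{sec:halving}

\subsection{A convex function of small range}
We keep the notation of Section~\ref{sec:split} and put
\[
\epsilon=\Bigl(\frac{\gamma}{16N}\Bigr)^2,\qquad \lambda=\ln\frac6\epsilon,\qquad \gamma'=\frac{\gamma}{128\lambda}.
\]
Since $d\le N$, we have $1\le\lambda=O(\log N)$. The inequality $\lambda\le2/\sqrt\epsilon$ gives $N\epsilon\le\gamma/(8\lambda)$.

\begin{lemma}\label{lem:convex}
Let $S\ge1$. There is a function $F_0:C\to[-\Delta,0]$, with $\Delta=O(d\log(NS))$, that has the following property. For each $x\in C$ there is an affine function $T_x$ with $T_x\le F_0$ on $C$ and $T_x(x)=F_0(x)$, such that
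\[
F_0(y)-T_x(y)\ge\gamma'
\]
whenever $y\in C$, $D_x(y)\ge\gamma/2$, and $|y_i-x_i|\le S$ for all $i\in J$.
\end{lemma}
\begin{proof}
For $p\in\R^J_{\ge0}$, let $\Phi(p)$ be the maximum of $\E\log|\Sigma(X)|$ over random sets $X\subseteq J$ with $\Pr(i\in X)\le p_i$ for all $i$. This is the usual concave extension of a monotone set function (see, e.g.,~\cite{CCPV}), and $0\le\Phi\le d$. Let $w\ge0$ be optimal dual multipliers for the constraints $\Pr(i\in X)\le p_i$ of this linear program. Then $\Phi(p')\le\Phi(p)+w^\top(p'-p)$ for all $p'\ge0$. Moreover, each $X$ in the support of an optimal distribution maximizes $\log|\Sigma(X)|-\sum_{i\in X}w_i$.

Suppose $w_i<1$. Each such $X$ either contains $i$ or satisfies $|\Sigma(X\cup\{i\})|<2|\Sigma(X)|$. In both cases $a_i\in\Sigma(X)-\Sigma(X)$, so $\rho(a_i)\le\sum_{h\in X}\rho(a_h)$ for every seminorm $\rho$. Averaging over $X$ and taking the contrapositive, we obtain
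\begin{equation}\label{eq:price}
\rho(a_i)>\sum_{h\in J}p_h\rho(a_h)\quad\Longrightarrow\quad w_i\ge1.
\end{equation}

To obtain curvature, we compose $\Phi$ with the increasing concave function
\[
\psi(s)=\int_\epsilon^6\frac{s}{s+\tau}\,d\tau\le\lambda s\qquad(s\ge0).
\]
The gap between its tangent at $s$ and its value at $t\ge0$ is
\[
\Psi(s,t)=\psi(s)+\psi'(s)(t-s)-\psi(t)=\int_\epsilon^6\frac{\tau(t-s)^2}{(s+\tau)^2(t+\tau)}\,d\tau .
\]
Let $s\le1$ and $|t-s|\le1$, and put $z=s+|t-s|+\epsilon\le3$. For $z\le\tau\le2z$, the integrand is at least $(t-s)^2/(8\tau^2)$. Hence
\begin{equation}\label{eq:Psi}
\Psi(s,t)\ge\frac{(t-s)^2}{16z}\ge\frac1{16}\left(\frac{(t-s)^2}{s+|t-s|}-\epsilon\right).
\end{equation}
If $s\le1$ and $|t-s|>1$, then $t>s+1$, and $\Psi(s,t)\ge\Psi(s,s+1)\ge1/48$.

Set $j_0=\lceil\log(2\lambda S/\epsilon)\rceil$ and
\[
F_0(y)=-\sum_{j=0}^{j_0}\Phi\bigl(p^j(y)\bigr),\qquad p^j_i(y)=\psi\bigl(2^{-j}\sigma_i(y)\bigr).
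\]
We may take $\Delta=d(j_0+1)$. Fix $x$, and let $w^j$ be the multipliers at $p^j(x)$. Let $\bar s_i(y)$ be the slack at $y$ of a bound nearest to $x_i$. It is affine, at least $\sigma_i(y)$, and equal to $\sigma_i(x)$ at $x$. Define
\[
T_x(y)=F_0(x)-\sum_{j,i}w_i^j\,2^{-j}\psi'\bigl(2^{-j}\sigma_i(x)\bigr)\bigl(\bar s_i(y)-\sigma_i(x)\bigr).
\]
Since $w^j\ge0$ and $\psi$ is increasing,
\begin{equation}\label{eq:gap}
F_0(y)-T_x(y)\ge\sum_{j,i}w_i^j\,\Psi\bigl(2^{-j}\sigma_i(x),2^{-j}\bar s_i(y)\bigr)\ge0.
\end{equation}

Let $y$ be as in the statement, and let $D_i$ be the $i$th term of~\eqref{eq:D}. If $\rho_i(x)<\epsilon/S$, then $D_i\le\epsilon$. Otherwise choose $j\in\{0,\ldots,j_0\}$ with $\lambda<2^j\rho_i(x)\le2\lambda$. Some seminorm normalized at $x$ satisfies
\[
\rho(a_i)>2^{-j}\lambda\ge\sum_hp^j_h(x)\rho(a_h),
\]
so $w_i^j\ge1$ by~\eqref{eq:price}. Also $2^{-j}\sigma_i(x)\le\sigma_i(x)\rho_i(x)\le1$. If $|y_i-x_i|>2^j$, the term $(j,i)$ of~\eqref{eq:gap} is at least $1/48\ge\gamma'$, and we are done. If not, it is at least $D_i/(32\lambda)-\epsilon/16$ by~\eqref{eq:Psi}. This quantity is negative for the indices with $D_i\le\epsilon$, so we may sum it over all of $J$. Thus
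\[
F_0(y)-T_x(y)\ge\frac{D_x(y)}{32\lambda}-\frac{N\epsilon}{16}\ge\frac{\gamma}{64\lambda}-\frac{\gamma}{128\lambda}=\gamma'.\qedhere
\]
\end{proof}

\subsection{The inequality as an extra row}
Add a slack variable to each row of $M$ in~\eqref{eq:P}. The slacks are affine functions of $y$ with integer coefficients, so this changes neither the integer points nor the split closures. We shall later fix variables and drop bounds. Accordingly, a \emph{system} is any polyhedron
\[
P=\{y\in C:Ay=b\},
\]
where $A$ consists of some of the columns of $[\,M\ \ I_m\,]$, the vector $b$ is integral, and $C$ is a box with integer or infinite bounds. Such an $A$ has fewer than $N$ columns and at most $2^\Lambda$ subset sums. By Hadamard's inequality, its subdeterminants have absolute value at most $2^\Lambda$. Put
\[
\Gamma=N2^\Lambda,\qquad S=24N\Gamma.
\]
For each $i\in J$, choose a finite bound of $y_i$ and let $s_i(y)$ be its slack. Let $s=\sum_{i\in J}s_i$. A \emph{short relation} is a $\{0,\pm1\}$-vector $r$ with $Ar=0$ and at most $\Lambda+1$ nonzero entries. We allow $r=0$.

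\begin{lemma}\label{lem:halving}
There is an integer $R=O(\Lambda^6\log^8N)$, depending only on $\Lambda$ and $N$, with the following property. Let $P$ be a system, let $Q\subseteq P$ be a rational polyhedron, and let $g(y)=c^\top y+c_0$ be rational with $g\le0$ on $P_I$. Suppose that rational numbers $0<H\le\eta$ satisfy these conditions.
\begin{enumerate}
\item[(a)] $g\le H(1-s/S)$ on $Q$.
\item[(b)] $|c^\top r|\le128\eta$ for every short relation $r$.
\item[(c)] If $x\in Q$, $g(x)\ge H/4$, and $E$ is light at $x$, then some short relation $r$ that is zero on $E$ has $g(x+r)\ge\eta/4$.
\end{enumerate}
Then $g\le H/2$ on $\SC^R(Q)$.
\end{lemma}
\begin{proof}
Let $Q^+=Q\cap\{g\ge0\}$. By (a), we have $g\le H$ and $s\le S$ on $Q^+$.

We first round $g$. Choose a maximal $B\subseteq J$ with $|\Sigma(B)|=2^{|B|}$. Then $|B|\le\Lambda$. By maximality, each $i\in J$ has a $\{0,\pm1\}$-vector $t_i$ supported on $B$ with $a_i=At_i$; for $i\in B$ take $t_i=e_i$. Since $e_i-t_i$ is a short relation, $|c_i-c^\top t_i|\le128\eta$. Choose $\alpha_i\in[0,\eta/(8S))$ so that in
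\[
g'=g-\sum_{i\in J}\alpha_is_i
\]
the coefficient of $y_i$, for $i\in J$, is $c^\top t_i+k_i\eta/(8S)$ with $k_i\in\Z$. Then $|k_i|\le1024S+1$. Moreover, $g'\le g$ on $P$ and $g'\ge g-\eta/8$ on $Q^+$.

Choose an integer $q\ge32/\eta$ such that $qg'$ has integer coefficients. Adjoin a variable $y_0$ and the equation $y_0=qg'(y)$. A subset sum of the new columns indexed by $J$ is determined by the corresponding sums of the $t_i$ and of the $k_i$. Including the column of $y_0$, there are at most
\[
2(2N+1)^\Lambda\bigl(2N(1024S+1)+1\bigr)
\]
subset sums. Let $d$ be the smaller of $N$ and the logarithm of this number, rounded up. Then~\eqref{eq:d} holds for the enlarged matrix, short relations have at most $d$ nonzero entries, and $d=O(\Lambda\log N)$.

Let $x\in Q$ have $g(x)\ge H/4$. Give $y_0$ the lower bound $l_0=\lceil q(g'(x)-\eta/16)\rceil$ and no upper bound. Its slack at $x$ is $\sigma_0\ge q\eta/32\ge1$, so no light set contains the index $0$. For a light set $E$, take $r$ from (c) and extend it by $r_0=0$. If $z$ and $z+r$ are integer points of $P$, then $g(z+r)\le0$, and hence
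\[
g'(z)\le g(z)\le-c^\top r\le g(x)-\eta/4\le g'(x)-\eta/8.
\]
Thus $qg'(z)<l_0$. This verifies the hypothesis of Lemma~\ref{lem:split} for the enlarged system. Substituting $y_0=qg'(y)$ in the resulting split gives a split in the original variables, with $x$ strictly between its branches.

Put $\zeta=32g'/\eta$, so that $|\zeta|\le32$ on $Q^+$. Since $\sigma_0\rho_0\le1$, the term of $y_0$ in~\eqref{eq:D} is at most
\[
q^2\bigl(g'(y)-g'(x)\bigr)^2/\sigma_0^2\le\bigl(\zeta(y)-\zeta(x)\bigr)^2.
\]
From now on, let $D_x$ refer to the enlarged matrix with the column of $y_0$ deleted, and to the box $C$. Deleting this column can only increase the numbers $\rho_i(x)$. Every $y\in P$ on either branch therefore satisfies
\begin{equation}\label{eq:two}
D_x(y)+\bigl(\zeta(y)-\zeta(x)\bigr)^2\ge\gamma.
\end{equation}

This matrix and box do not depend on $x$. Take the function $F_0$ that Lemma~\ref{lem:convex} gives for them, and set
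\[
F=F_0+\zeta^2+(g/H)^2-1025.
\]
Then $-\Delta-1025\le F\le0$ on $Q^+$. For $x$ as above, replace $F_0$ by $T_x$ and the two squares by their tangents at $x$. This gives an affine function $\widehat T_x\le F$ with equality at $x$. We have
\begin{equation}\label{eq:gain}
F(y)-\widehat T_x(y)\ge\gamma'\quad\text{if $y\in Q^+$ lies on a branch or has $g(y)=0$.}
\end{equation}
On a branch, one of the two terms in~\eqref{eq:two} is at least $\gamma/2$, and the gap comes from $F_0$ or from $\zeta^2$. When $g(y)=0$, the last square contributes $(g(x)/H)^2\ge1/16$.

The rest is the induction of~\cite[Lemma~3]{BN}. With $\phi=g/H-1/4$, we claim that
\begin{equation}\label{eq:ind}
F+j\gamma'\phi\le0\qquad\text{on }\SC^j(Q)\cap\{g\ge0\}.
\end{equation}
This is clear for $j=0$, and for every $j$ at points with $\phi\le0$. Assume it for $j$, and let $x\in\SC^{j+1}(Q)$ have $\phi(x)>0$. Then $x$ lies between two points of $\SC^j(Q)$ on the branches of its split. If $g$ is negative at one of them, move that point toward $x$ until $g=0$. By~\eqref{eq:gain} and~\eqref{eq:ind}, the affine function $\widehat T_x+j\gamma'\phi$ is at most $-\gamma'$ at both points, and hence at $x$. Since $\widehat T_x(x)=F(x)$ and $\phi(x)\le1$, the claim follows for $j+1$.

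A point with $g\ge H/2$ has $\phi\ge1/4$, so it can satisfy~\eqref{eq:ind} only if
\[
j\le4(\Delta+1025)/\gamma'=O(d\Lambda\cdot d^4\log^3N)=O(\Lambda^6\log^8N).\qedhere
\]
\end{proof}

\section{Counting the rounds}\label{sec:rounds}

Condition (a) of Lemma~\ref{lem:halving} confines the slacks to a bounded range. We arrange this by dropping bounds that are far from the point under consideration. The next lemma justifies the step by the standard proximity argument of~\cite{CGST}.

\begin{lemma}\label{lem:prox}
Let $P$ be a system with $P_I\ne\varnothing$. Every point of $P$ is within $\ell_\infty$-distance $\Gamma$ of an integer point of $P$. Every point of $P_I$ is a convex combination of integer points of $P$ whose mutual $\ell_\infty$-distances are at most $\Gamma$.
\end{lemma}
\begin{proof}
Let $x,z\in P$. Apply Cramer's rule and Carath\'eodory's theorem to the intersection of $\ker A$ with an orthant containing $z-x$. We obtain $z-x=\sum_j\alpha_jr_j$, with at most $N$ terms, where $\alpha_j\ge0$ and the $r_j$ are integer vectors in this cone with $\|r_j\|_\infty\le2^\Lambda$. For $0\le\alpha_j'\le\alpha_j$, the point $x+\sum_j\alpha_j'r_j$ lies coordinatewise between $x$ and $z$, and so belongs to $P$. If $z$ is integral, the choice $\alpha'_j=\alpha_j-\lfloor\alpha_j\rfloor$ proves the first claim.

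Write a given point of $P_I$ as the mean of a distribution on the integer points of $P$ in some bounded box. Among such distributions, choose one that minimizes the expected squared Euclidean norm. Suppose that $x,z$ are in its support and $\|z-x\|_\infty>\Gamma$. Then some nonzero $r_j$ has $\alpha_j>1$. The points $x+r_j$ and $z-r_j$ are integer points of $P$ in the same box, and their sum is $x+z$. The sum of their squared norms is smaller by $2r_j^\top(z-x-r_j)>0$. Moving equal mass to them contradicts minimality.
\end{proof}

For $x\in P$, let $P^x$ be the system obtained by dropping every bound whose slack at $x$ exceeds $3\Gamma$. Its slack sum satisfies $s(x)\le3N\Gamma=S/8$. A point of $P^x$ within distance $3\Gamma$ of $x$ belongs to $P$. Applying Lemma~\ref{lem:prox} to $P^x$, we see that $(P^x)_I$ is empty if $P_I$ is, and that
\begin{equation}\label{eq:local}
y\in(P^x)_I,\quad\|y-x\|_\infty\le2\Gamma\quad\Longrightarrow\quad y\in P_I.
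\end{equation}

\begin{lemma}\label{lem:empty}
If a system $P$ has no integer point, then $\SC^R(P)=\varnothing$.
\end{lemma}
\begin{proof}
Suppose $x\in\SC^R(P)$, so that $x\in\SC^R(P^x)$. Apply Lemma~\ref{lem:halving} to $P^x$, with $Q=P^x$, $g=1-s/S$, and $H=\eta=1$. Conditions (a) and (b) are immediate, and (c) holds with $r=0$. The lemma gives $g(x)\le1/2$, whereas $g(x)\ge7/8$.
\end{proof}

For feasible systems, we treat all valid inequalities together and group them by their behavior on short relations. Let $0<\mu\le1$. A rational affine function $f(y)=c^\top y+c_0$ is \emph{$\mu$-admissible} for a system $P$ if
\[
f\le0\text{ on }P_I,\qquad\|c\|_1\le1,\qquad|c^\top r|\le\mu\text{ for every short relation }r.
\]
For $\mu=1$, the last condition follows from the second. Let $h(t,\mu)$ be the supremum of $f(x)$ over all systems $P$, all $\mu$-admissible $f$, and all $x\in\SC^t(P)$. It is nondecreasing in $\mu$. Lemmas~\ref{lem:prox} and~\ref{lem:empty} give $h(R,\mu)\le\Gamma$.

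\begin{lemma}\label{lem:contract}
Let $t\ge R$. Let $0<\mu\le1$ and $0<\delta\le2\Gamma\mu$ be rational, with $h(t,\mu)\le\delta$. If $\mu\le16\delta$ or $h(t,\mu/16)\le\delta/4$, then $h(t+R+1,\mu)\le\frac{15}{16}\delta$.
\end{lemma}
\begin{proof}
Suppose that a $\mu$-admissible function exceeds $\frac{15}{16}\delta$ at a point $x\in\SC^{t+R+1}(P)$. Let $\mathcal U$ be the convex hull of the unit ball of $\ell_\infty$ and the vectors $r/\mu$, for all short relations $r$. This polytope is symmetric, and the last two conditions of admissibility say that $c^\top y\le1$ on $\mathcal U$. Thus $x+\frac{15}{16}\delta\,\mathcal U$ misses $P_I$. It lies within distance $\delta/\mu\le2\Gamma$ of $x$, so by~\eqref{eq:local} it also misses $(P^x)_I$. The latter set is nonempty by Lemma~\ref{lem:empty}. Separating $x$ from the rational polyhedron $(P^x)_I+\frac{15}{16}\delta\,\mathcal U$ gives a $\mu$-admissible $f$ for $P^x$ with $f(x)>\frac{15}{16}\delta$. We may therefore replace $P$ by $P^x$ and assume $s(x)\le S/8$.

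Set
\[
Q=\SC^{t+1}(P),\qquad H=\delta/4,\qquad g=f-\tfrac34\delta-Hs/S.
\]
Then $g\le0$ on $P_I$ and $g(x)>\frac5{32}\delta>H/2$. Since $x\in\SC^R(Q)$, it suffices to verify the conditions of Lemma~\ref{lem:halving}. Condition (a) follows from $f\le\delta$ on $Q$. Along a short relation, the changes in $f$ and $g$ differ by at most $NH/S\le\mu/48$. In particular, $g$ changes by at most $2\mu$. If $\mu\le16\delta=64H$, take $\eta=H$. Then (b) holds, and (c) holds with $r=0$.

Otherwise $h(t,\mu/16)\le\delta/4$. Take $\eta=H+\mu/6$, which again gives (b). Let $y\in Q$ have $g(y)\ge H/4$, and let $E$ be light at $y$. Suppose some short relation $r$ that is zero on $E$ increases $f$ by more than $\mu/16$. Then $g(y+r)\ge H/4+\mu/24=\eta/4$, as (c) requires.

We show that such a relation exists. For each $i\in E$, take a bound nearest to $y_i$, and let $s_E$ be the sum of the slacks of these bounds. It is affine with integer coefficients and nonnegative on $P$, and $s_E(y)\le1/2$. After deleting its fixed coordinates, the face $P'=P\cap\{s_E=0\}$ is a system. If there is no such relation, then $f$ is $(\mu/16)$-admissible for $P'$. A convex combination that lies in a face uses only points of that face, so induction on $t$ gives $\SC^t(P)\cap P'\subseteq\SC^t(P')$. Consequently, on $\SC^t(P)$ we have $f\le\delta/4$ where $s_E=0$, and $f\le\delta$ everywhere. The inequality
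\[
f\le\tfrac14\delta+\tfrac34\delta\,s_E
\]
thus holds at the points of $\SC^t(P)$ with $s_E\le0$ or $s_E\ge1$, and hence on $Q$. It gives $f(y)\le\frac58\delta$ and $g(y)<0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Lemma~\ref{lem:empty}, so assume $P_I\ne\varnothing$. Put $\beta=31/32$ and $t_j=R+j(R+1)$. We prove by induction on $j$ that
\begin{equation}\label{eq:decay}
h(t_j,\alpha^2)\le\Gamma\beta^j\max\{\alpha,\beta^j\}\qquad\text{for every rational }\alpha\in(0,1].
\end{equation}
The case $j=0$ was noted above. In the step from $j$ to $j+1$, monotonicity of $h$ lets us assume $\alpha\ge\beta^{j+1}$. Let $\mu=\alpha^2$, and let $\delta$ be the right side of~\eqref{eq:decay}. Then $\delta\le\Gamma\mu/\beta^2\le2\Gamma\mu$. If $\alpha\le4\beta^j$, then $\mu\le16\delta$. If $\alpha>4\beta^j$, then~\eqref{eq:decay} for $\alpha/4$ gives $h(t_j,\mu/16)\le\delta/4$. In both cases Lemma~\ref{lem:contract} yields
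\[
h(t_{j+1},\mu)\le\tfrac{15}{16}\delta\le\beta^2\delta\le\Gamma\beta^{j+1}\max\{\alpha,\beta^{j+1}\}.
\]

For $\alpha=1$ we obtain $h(t_j,1)\le\Gamma\beta^j$. By separation, every point of $\SC^{t_j}(P)$ is within $\ell_\infty$-distance $\Gamma\beta^j$ of $P_I$. Since $\log\Gamma=O(\Lambda)$, this proves (ii). For (iii), round the right side of the inequality down to an integer $k$. Part (ii) with $\varepsilon=1/(2\|c\|_1)$ gives a closure on which $c^\top y<k+1$. One more round, using the split $(c,k)$, gives $c^\top y\le k$.

It remains to bound the normals needed to describe $P_I$ in the original $n$ coordinates. By Lemma~\ref{lem:prox}, each nonempty face of $P_I$ is a countable union of integral polytopes of $\ell_\infty$-diameter at most $\Gamma$. One of them has the dimension of the face. The direction space of the face is therefore spanned by integer vectors with entries at most $\Gamma$ in absolute value. By Cramer's rule, its orthogonal complement is spanned by integer vectors with entries at most $(n\Gamma)^n$ in absolute value. For $P_I$ itself, these vectors give equations of the affine hull. For a facet, one of them is nonconstant on $P_I$, and up to sign it is the normal of an inequality defining that facet. Hence $P_I$ is described by inequalities with $\log\|c\|_1=O(n\Lambda)$. By (iii), all of them hold after $O(n\Lambda R)=O(n\Lambda^7\log^8N)$ rounds.
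\end{proof}

\section{A lower bound with three rows}\label{sec:lower}
Theorem~\ref{thm:main} leaves a factor $n$ in the rank and a factor $\log\|c\|_1$ in part (iii). Both are necessary up to polylogarithmic factors. We reduce an equation with exponential coefficients modulo a small prime, chosen so that the integer solutions do not change. The rank estimate then adapts the pyramid argument of~\cite[Example~2]{CKS} and~\cite[Lemma~19]{CDDFG}.

\begin{proposition}\label{prop:lower}
For arbitrarily large $n$, there is a polytope of the form~\eqref{eq:P} with $m=3$ and entries $O(n^8)$, together with an inequality valid for its integer hull whose integer normal has $\log\|c\|_1\le n$, such that deriving the inequality takes $\Omega(n/\log n)$ rounds.
\end{proposition}
\begin{proof}
Let $Y$ be the simplex of nonnegative vectors $y=(y_0,\ldots,y_k,y'_0,\ldots,y'_k)$ with coordinate sum at most $6$, and let $g(y)=\sum_i2^i(y_i-y'_i)$. The simplex has at most $(2k+3)^6$ integer points. Each nonzero value of $g$ at these points has at most $k+2$ distinct prime divisors. One of the first $O(k^7)$ primes divides none of these values. Call it $q$; then $q=O(k^8)$. Let $a_i\in\{0,\ldots,q-1\}$ be the residue of $2^i$, and set
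\[
P=\Bigl\{(y,w):y\in Y,\ \sum_ia_i(y_i-y'_i)=qw\Bigr\}.
\]
Here $n=2k+3$ and $m=3$. Since $w$ is a linear function of $y$, we identify $P$ with $Y$. The integer points of $P$ are the integer points of $Y$ with $q\mid g(y)$, and by the choice of $q$ they satisfy $g=0$. We consider the valid inequality $g\le0$.

Let $z_1,\ldots,z_p$, with $p=2k+1$, be the vectors $e_i+e_i'$ for $0\le i\le k$ and $2e_i+e'_{i+1}$ for $0\le i<k$. The linear functions that vanish on all of them are exactly the multiples of $g$. The simplex $B=\conv\{0,2z_1,\ldots,2z_p\}$ lies in $P_I$. Put
\[
\bar z=\frac1p\sum_jz_j\in B,\qquad x_\alpha=(1-\alpha)\bar z+\alpha e_k,\qquad g(x_\alpha)=\alpha2^k.
\]
We claim that if $Q=\SC^t(P)$ contains $x_\alpha$ and $\alpha2^k\ge q$, then $\SC(Q)$ contains $x_{\alpha/(4p)}$. A split normal restricts to a linear function $\pi$ of $y$ that is integral at each $z_j$ and at $qe_0$. The convex hull of the two branches in $Q$ contains $B$ and every point of $Q$ at which $\pi$ is integral.

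Suppose $\pi(z_j)\ne0$ for some $j$. The points $v=\frac12x_\alpha+\tau z_j$, for $0\le\tau\le1$, belong to $Q$, and $\pi$ is integral at one of them. For this $v$ and $\beta=1/(2p)$,
\[
x_{\alpha/(4p)}-\beta v=(1-\beta/2)\bar z-\beta\tau z_j.
\]
The right side is a nonnegative combination of $z_1,\ldots,z_p$ with coefficient sum at most one, so it lies in $(1-\beta)B$. Thus $x_{\alpha/(4p)}\in\conv(B\cup\{v\})$. If instead $\pi$ vanishes at every $z_j$, then $\pi$ is an integer multiple of $g/q$. Choose $\alpha'\in[\alpha/2,\alpha]$ with $\alpha'2^k\in q\Z$. Then $x_{\alpha'}\in Q$, the value $\pi(x_{\alpha'})$ is an integer, and $x_{\alpha/(4p)}$ lies between $\bar z$ and $x_{\alpha'}$. This proves the claim.

Starting from $x_1\in P$, we find a point with $g>0$ in $\SC^t(P)$ whenever $(4p)^t\le2^k/q$. The largest such $t$ is $\Omega(k/\log k)$.
\end{proof}

\section*{AI use disclosure}
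This paper, including its proofs, was produced by an AI model.

\end{document}
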